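# NOISE DOES NOT RESTORE SELECTIVE CONTROL: A SHARP TRANSITION FROM PAIRS TO HADAMARD BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On independent sign inputs, the sparsest mask-faithful decompositions of the identity pair coordinates, because a paired read cancels exactly on half the inputs. Gaussian input noise destroys every exact cancellation. Does enough noise separate the behaviors again? We show that it eventually mixes all of them, and we locate the transition at noise level $\sigma_*\approx0.658$. We minimize the gate count plus a large but finite penalty on the layer's all-mask error, at any capacity $C\ge d$. For $0<\sigma\le\sigma_*$ and even $d$, the optima are exactly the orthogonal sum/difference bases, and erasing one behavior erases its partner. For $\sigma>\sigma_*$ and every large Hadamard order $d$, the optima are exactly the Hadamard bases. Erasing one behavior then erases all $d$, whatever real coefficients are used. The proof shows that optimal reads maximize the density of their activation at zero. We find these reads through a sharp inequality for the Laplace transform of a squared Rademacher sum. For every positive gate power, the optima converge to the same bases as the penalty grows.

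## 1 INTRODUCTION

A parameter decomposition splits a weight matrix into gated rank-one components, trained so that few gates are active and inactive components can be masked (Braun et al., 2025; Bushnaq et al., 2025; 2026). Anonymous (2026) showed that this objective can merge independent behaviors. On uniform signs, every exactly faithful optimum reads coordinates in pairs. That paper also bounds the damage caused by edits on noisy signs $X=S+\sigma Z$. In its reported instance the bound is vacuous from $\sigma\approx0.003$ onward, although its experiments find the obstruction at $\sigma=0.1$.

We ask which decomposition the objective selects as the noise grows. One might expect the preference for mixed reads to disappear along with the cancellations that caused it. Instead, pairing survives unchanged up to a critical noise level and then gives way to reads that mix every behavior equally (Theorem 1). The least collateral of an erasure jumps from constant order to order $d$.

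Two results explain this. The first reduces the search over all dictionaries, including oblique and overcomplete ones, to maximizing a function of one read (Proposition 1). The second solves that problem (Theorem 2). Single-behavior inputs still select the coordinate basis at every noise level (Corollary 1). The critical level is the same for every gate power (Theorem 3).

**Scope.** We fix $d$ and $\sigma$ and take the penalty above a threshold that does not depend on capacity. In this high-fidelity regime most gates are on, and dictionaries compete for the remaining savings. Mask error is measured at the output of the decomposed layer. Edits are scored after the nonlinear heads.

## 2 SETUP: NOISY BEHAVIORS, PENALTIES, AND EDITS

**Task.** Let $d\ge2$, $\sigma>0$ and $X=S+\sigma Z$, where $S$ is uniform on $\{\pm1\}^d$ and $Z$ is an independent standard Gaussian vector. The target weight is $I_d$, and behavior $j$ is $\phi_j(X_j)$. Each head is Lipschitz and satisfies
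$$\phi_j(z)-\phi_j(-z)=z,\qquad\phi_j(0)=0.\tag{1}$$
GELU, SiLU, ReLU and the identity qualify.

**Atoms, gates, and objective.** A decomposition consists of atoms $A_1,\dots,A_C$ of rank at most one with $\sum_iA_i=I_d$, and measurable gates $g_i(x)\in[0,1]$. We discard zero atoms and write $A_i=u_iv_i^\top$ with a unit *read* $v_i$. The all-mask error and the objective are
$$e(x)=\sup_{g_i(x)\le m_i\le1}\Big\|\sum_im_iA_ix-x\Big\|,\qquad J=\mathbb E\sum_ig_i(X)^\gamma+\lambda\,\mathbb E\,e(X)^2.\tag{2}$$
For $\gamma>0$ this is the finite-penalty objective of Anonymous (2026, Appendix C) with the identity link. For $\gamma=0$ we set $g^0=\mathbf 1\{g>0\}$, which gives that paper's gate count.

Any $d$-atom dictionary with all gates on has $J=d$, so we call $d-J$ the *saving*. Under exact faithfulness all $d$-atom dictionaries tie, because $v^\top X\ne0$ almost surely. The finite penalty breaks this tie.

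**Bases.** We identify an orthonormal basis $Q=(q_1,\dots,q_d)$ with the dictionary $A_i=q_iq_i^\top$.

- A *pair basis* splits the coordinates into disjoint pairs $\{j,k\}$ and uses the reads $(e_j\pm e_k)/\sqrt2$. Its *blocks* are these pairs.
- A *Hadamard basis* has every entry equal to $\pm d^{-1/2}$. It has one block, containing all coordinates. We call $d$ a *Hadamard order* if such a basis exists. Every power of two is one.

The *distance* from a dictionary to $Q$ is the minimum over relabelings of $\sum_{i\le d}\|A_i-q_iq_i^\top\|+\sum_{i>d}\|A_i\|$, in operator norm.

**Edits and metrics.** An edit is $W'=I_d-\sum_iw_iA_i$ with $w\in\mathbb R^C$. With $W'_j$ denoting its $j$-th row, the erasure error and the collateral are
$$R_j=\mathbb E\,\phi_j(W'_jX)^2,\qquad C_j=\sum_{k\ne j}\mathbb E\big(\phi_k(W'_kX)-\phi_k(X_k)\big)^2.$$

## 3 OPTIMAL DECOMPOSITIONS PAIR BEHAVIORS OR MIX THEM ALL

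Put
$$P(b)=\frac{1+e^{-b}}2,\qquad G(b)=\frac1{\sqrt{1+b}}.$$
The equation $P(b)=G(b)$ has one positive root, $b_*\approx2.31$ (Appendix B). Define $\sigma_*=b_*^{-1/2}\approx0.658$.

**Theorem 1** (All optima under noise and their erasure cost)**.** *Let $\gamma=0$. There are finite thresholds $d_0(\sigma)$ and $\lambda_0(d,\sigma)$ such that the following hold for all $\lambda\ge\lambda_0$ and all $C\ge d$.*

*(i) If $0<\sigma\le\sigma_*$ and $d$ is even, the dictionaries minimizing (2) are exactly the pair bases.*

*(ii) If $\sigma>\sigma_*$ and $d\ge d_0(\sigma)$ is a Hadamard order, they are exactly the Hadamard bases. For $\sigma^2>5/2$ one can take $d_0=2$.*

*(iii) Let $n=2$ in case (i) and $n=d$ in case (ii). At every optimum and for every $w\in\mathbb R^C$, rows of $W'$ in the same block have equal norm. If $R_j\le\epsilon$, then*
$$C_j\ge\frac{n-1}4\Big[\sqrt{1+\sigma^2}-2\sqrt\epsilon\Big]_+^2.$$
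*If $R_j=0$, all $n$ behaviors in the block are erased. In case (ii) this means $W'=0$.*

The proof is in Appendix C. In case (i), deleting the two atoms of a block leaves every other block intact, so the two phases have different orders of collateral. In both phases the optimum is exactly orthogonal at a finite penalty and leaves its spare capacity unused. This is why (iii) needs no bound on the coefficients.

### 3.1 Optimal reads maximize the density at zero

A gate can close when its atom's output is of order $\lambda^{-1/2}$. The relevant property of a unit read $v$ is therefore the density $f(v)$ of $v^\top X$ at zero. Call an orthonormal basis *extremal* if each of its vectors maximizes $f$ on the sphere.

**Proposition 1** (Reduction to one read)**.** *Let $X=Y+\sigma Z$, where $Y$ is any finitely supported random vector independent of $Z$. Suppose an extremal basis exists.*

*(i) For each $\gamma\ge0$ there is $c_\gamma>0$ such that, as $\lambda\to\infty$ and uniformly in $C\ge d$,*
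$$d-\inf J=\big(c_\gamma\,d\max f+o(1)\big)\lambda^{-1/2}.$$
*If a sequence of decompositions, of any capacities, has $\lambda\to\infty$ and $(d-J)/(d-\inf J)\to1$, then its distance to the set of extremal bases tends to zero.*

*(ii) Let $\gamma=0$. Suppose that $q^\top X$ has the same law for all maximizers $q$ of $f$, and that the spherical Hessian of $f$ is negative definite at each. Suppose also that every extremal basis satisfies*
$$(q_i^\top X,\,q_k^\top X)\overset{d}{=}(-q_i^\top X,\,q_k^\top X)\qquad(i\ne k).\tag{3}$$
*Then, for $\lambda$ above a threshold independent of $C$, the minimizing dictionaries are exactly the extremal bases.*

The proof is in Appendix A.

### 3.2 The best read changes abruptly

For noisy signs and $b=\sigma^{-2}$,
$$f(v)=\frac{\Phi_b(v)}{\sigma\sqrt{2\pi}},\qquad\Phi_b(v)=\mathbb E\exp\Big(-\frac b2(v^\top S)^2\Big).$$

**Theorem 2** (Sharp bound for Rademacher sums)**.** *For every $d\ge2$, every unit $v\in\mathbb R^d$ and every $b>0$,*
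$$\Phi_b(v)\le\max\Big\{\frac{1+e^{-b}}2,\ \frac1{\sqrt{1+b}}\Big\}.$$

*(i) If $b\ge b_*$, the maximizers are exactly the vectors $(\pm e_j\pm e_k)/\sqrt2$ with $j\ne k$.*

*(ii) If $b<b_*$ and $d$ is large enough in terms of $b$, the maximizers are exactly the vectors $(\pm1,\dots,\pm1)/\sqrt d$. Their value tends to $G(b)$ as $d\to\infty$. If $b<2/5$, every $d\ge2$ is large enough.*

*In both cases the spherical Hessian at each maximizer is negative definite.*

The proof is in Appendix B. A paired read puts half its mass in a peak of width $\sigma$ at zero, and noise flattens this peak. A read spread over many coordinates is already nearly Gaussian, so it loses less to noise.

**Remark 1** (Coordinates are the worst reads)**.** Jensen's inequality gives $\Phi_b(v)\ge e^{-b/2}$. Equality requires $(v^\top S)^2$ to be constant, that is, $v=\pm e_j$. At every noise level, coordinate reads are thus the only minimizers of $f$.

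### 3.3 Single-behavior data still select coordinates

**Corollary 1.** *Let $\gamma=0$, and replace $S$ by a uniform point of $\{\pm\sqrt d\,e_j\}_{j=1}^d$, which preserves the mean and covariance of $X$. For every $d\ge2$ and $\sigma>0$, all sufficiently large $\lambda$, and every $C\ge d$, the coordinate basis is the only minimizing dictionary. It erases any behavior with zero collateral.*

This extends the all-probe endpoint of the data intervention of Anonymous (2026, Proposition 1) to arbitrary noise.

## 4 GATE POWERS AND APPROXIMATE OPTIMA

Training uses positive gate powers and does not reach an exact optimum. Both phases are stable under these changes.

**Theorem 3** (Stability)**.** *Let $(d,\sigma)$ be as in case (i) or (ii) of Theorem 1, with block size $n$. Fix $\gamma\ge0$ and $\eta>0$. There are $\xi>0$ and $\lambda_0$, independent of $C$, with the following property. If $\lambda\ge\lambda_0$ and*
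$$d-J\ge(1-\xi)(d-\inf J),$$
*then the dictionary is within distance $\eta$ of a pair basis in case (i), or of a Hadamard basis in case (ii). Every edit with $\|w\|_\infty\le B$ and $R_j\le\epsilon$ then has*
$$C_j\ge\frac{n-1}4\Big[(1-2B\eta)\sqrt{1+\sigma^2}-2\sqrt\epsilon\Big]_+^2.$$
*The same holds if mask error is measured after a coordinatewise link $\phi$ with $(1-\xi)|z-z'|\le|\phi(z)-\phi(z')|\le|z-z'|$.*

## 5 RELATED WORK

**Parameter decomposition.** The framework comes from Braun et al. (2025) and Bushnaq et al. (2025; 2026). The task, the noisy objective, the noiseless pairing theorem and the odd-part bound (13) are due to Anonymous (2026). That paper's noisy theorem has explicit constants and permits substantially nonlinear links, so our results do not subsume it. It bounds average collateral for bounded edits without identifying an optimum. We identify all optima, treat each target with unrestricted coefficients, and find a second phase.

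**Sparsity and independence.** It is known in independent component analysis that a contrast suited to heavy-tailed sources can fail on sub-Gaussian ones (Lee et al., 1999), and that selecting for sparsity differs from selecting for independence (Daubechies et al., 2009). That qualitative point is not ours. Our results concern exact global optima of the all-mask objective, which imposes neither orthogonality nor a number of components.

**Khintchine and slicing inequalities.** A transition between two equal coefficients and the Gaussian limit appears in the sharp Khintchine inequality of Haagerup (1981). Ball (1986) showed that two equal coefficients maximize the density at zero for uniform coordinates. The closest result to Theorem 2 is by Brazitikos & Eskenazis (2026), who locate the corresponding transition for densities proportional to $e^{-|x|^p}$ at $p\approx26.265$. That family does not contain our Gaussian mixtures. The extremal principle for Rademacher sums of Gao & Qian (2026) needs a test function with convex fourth derivative, which excludes $e^{-bx^2/2}$.

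Our Fourier–Hölder reduction and the split at $\|v\|_\infty=1/\sqrt2$ follow Haagerup and Ball. Comparing with a Gaussian of equal $L^2$ norm follows Nazarov & Podkorytov (2000). We also use the classical methods of Chebyshev interpolation (Karlin & Studden, 1966) and Schur concavity in the squared coefficients (Eaton, 1970). To our knowledge, Theorem 2 and the two lemmas behind it are new.

## 6 LIMITATIONS AND CONCLUSION

We give no explicit value for $\lambda_0$, nor for $d_0$ when $\sigma_*^2<\sigma^2\le5/2$. The saving in our regime is of order $\lambda^{-1/2}$, and we do not classify optima at moderate penalties. The exact classification needs the gate count, the identity link, and the stated dimensions. For other gate powers and nearly linear links we prove only closeness. All results concern the population objective rather than training dynamics.

Within this setting, removing exact cancellations does not restore selective control. Past $\sigma_*$, the best decomposition of many independent behaviors allows one of them to be erased only by erasing all of them.

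## A PROOF OF THE REDUCTION TO ONE READ

**Proof idea.** An adversarial mask prevents inactive atoms from cancelling, so all but $d$ atoms have small total norm. Two of the remaining outputs are rarely small together, so to first order the saving is a sum over reads. Oblique bases need longer write vectors and save less. Near an extremal basis, symmetry (3) removes all first-order gains, and the second-order losses dominate.

Put $t=\lambda^{-1/2}$. Consider any sequence of decompositions with $t\to0$ and $J\le d$. Statements below hold for small $t$. Constants $c,K>0$ may change between lines. They depend only on $d$, $\gamma$ and the law of $X$, never on $C$. Write $\ell=\sum_ig_i^\gamma+e^2/t^2$, so that $J=\mathbb E\ell$.

The density $f_v$ of a unit read is at most $M=1/(\sigma\sqrt{2\pi})$. Two unit reads at angle $\theta$ have joint density at most $M^2/\sin\theta$. With $\Gamma=\max(1,\gamma)$, we have $1-g^\gamma\le\Gamma(1-g)$.

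*Step 1: only $d$ atoms matter.* Fix an output coordinate and a sign. Set $m_i=g_i$ for the atoms whose contribution to that coordinate has that sign, and $m_i=1$ for the others. Summing over these $2d$ masks gives
$$\sum_i(1-g_i(x))\|A_ix\|\le2d\,e(x).\tag{4}$$
Let $h_i=\mathbb E(1-g_i)$. The density bound gives
$$\mathbb E\big[(1-g_i)|v_i^\top X|\big]\ge\int_0^\infty(h_i-2Mz)_+\,dz=\frac{h_i^2}{4M}.$$
Since $J\le d$, it follows that
$$\sum_i\|u_i\|h_i^2\le K\,\mathbb Ee\le Kt.\tag{5}$$

Call an atom *main* if $h_i\le t^{1/4}$, and *spare* otherwise. Let $D$ be the sum of the spare atoms and $s$ the sum of their norms. By (5), $\|D\|\le s\le K\sqrt t$. The main atoms sum to the invertible matrix $I-D$, so there are at least $d$ of them. Each contributes at least $1-\Gamma t^{1/4}$ to $J$, so there are exactly $d$.

Label them $1,\dots,d$, and let $\tilde u_1,\dots,\tilde u_d$ be the dual basis of their reads. For $k\ne i$,
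$$u_i=(I-D)\tilde u_i,\qquad\|\tilde u_i\|=\frac1{\operatorname{dist}(v_i,\operatorname{span}\{v_l:l\ne i\})}\ge\frac1{\sin\angle(v_i,v_k)}\ge1.\tag{6}$$

*Step 2: the leading saving.* Define
$$\psi(a)=\sup_{0\le g\le1}\{1-g^\gamma-(1-g)^2a^2\}.$$
Then $(1-a^2)_+\le\psi(a)\le\min\{1,\Gamma^2/(4a^2)\}$, so $c_\gamma=\int_{\mathbb R}\psi$ is positive and finite. The densities $f_v$ are uniformly bounded and uniformly Lipschitz. Hence, uniformly in unit $v$ as $\tau\to0$,
$$\mathbb E\,\psi(v^\top X/\tau)=\tau\int\psi(a)f_v(\tau a)\,da=\tau\big(c_\gamma f(v)+o(1)\big).\tag{7}$$

An orthonormal basis has $e^2=\sum_i(1-g_i)^2(q_i^\top X)^2$, so its best saving is $\sum_i\mathbb E\psi(q_i^\top X/t)$. An extremal basis therefore achieves the saving stated in (i).

For the converse, let $a_i=\|A_iX\|/t$ for $i\le d$, and let $a_{(2)}$ be the second smallest of these. By (6), each pair $(a_i,a_k)$ has density at most
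$$\frac{4M^2t^2}{\|u_i\|\|u_k\|\sin\angle(v_i,v_k)}\le Kt^2.$$
Thus $\Pr(a_{(2)}\le z)\le Kt^2z^2$, and $\mathbb E\min(1,a_{(2)}^{-2})\le Kt^2\log(1/t)$.

Put $\mu=e/t$. Masking one atom shows that $\mu\ge(1-g_k)a_k$ for each $k$. If $a_i$ is the smallest, then
$$\begin{aligned}d-\ell&\le\big[1-g_i^\gamma-(1-\sqrt t)\mu^2\big]+\big[\min(d,\,d\Gamma\mu/a_{(2)})-\sqrt t\,\mu^2\big]\\&\le\psi\big((1-\sqrt t)^{1/2}a_i\big)+Kt^{-1/2}\min(1,a_{(2)}^{-2}).\end{aligned}$$
The last term has expectation $o(t)$. Bound the first by its sum over all $i\le d$, and apply (6) and (7):
$$d-J\le c_\gamma t\Big(\sum_{i\le d}\frac{f(v_i)}{\|\tilde u_i\|}+o(1)\Big).$$

This proves the formula in (i). If the saving is asymptotically optimal, then $f(v_i)\to\max f$ and $\|\tilde u_i\|\to1$ for every $i$. By (6), every limit point of the reads is an extremal basis. Along a subsequence with $v_i\to q_i$, we also have $u_i\to q_i$, because $s\to0$. This proves (i).

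*Step 3: a pointwise comparison.* Now assume the hypotheses of (ii). All extremal bases have the same best objective $J_*$. It suffices to show that any sequence with $t\to0$ and $J\le J_*$ eventually consists of extremal bases. We may take the gates to be binary, since raising a positive gate to one cannot increase $J$.

By (i), we can choose extremal bases with $\delta^2:=\sum_{i\le d}\|v_i-q_i\|^2\to0$. Nondegenerate maximizers are finite in number, so the constants below are uniform in this choice.

The main gates contribute at least $d-dt^{1/4}$ to $J\le d$. Hence each spare atom has $h_i\ge1/2$, and $\mathbb Ee\le Kt^{9/8}$. The first inequality in (5) gives $\rho:=s/t\to0$.

For $i\le d$ put $y_i=v_i^\top X/t$. Let $O$ be the set of main atoms whose gates are off, and define
$$O_0=\{i:|y_i|<1\},\qquad N=\#\{i:|y_i|\le2d\},\qquad\ell_0=\sum_{i\le d}\min(1,y_i^2).$$
For $T\subseteq\{1,\dots,d\}$, set
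$$\Lambda(T)=\sum_{\substack{i,k\in T\\i\ne k}}\langle\tilde u_i,\tilde u_k\rangle y_iy_k+2\sum_{i\in T,\ k\notin T}\langle\tilde u_i,D\tilde u_k\rangle y_iy_k.$$
The coefficients in the two sums are $O(\delta)$ and $O(s)$ respectively. If $|y_i|\le2d$ for all $i\in T$, then
$$|\Lambda(T)|\le\beta:=K\delta\,\mathbf 1_{N\ge2}+K\rho\|X\|\,\mathbf 1_{N\ge1}.$$
With $\Sigma=(2dt)^{-1}\sum_{\text{spare}}\|A_iX\|$, we claim that
$$\ell-\ell_0\ge\Lambda(O_0)-\beta^2-\sum_{i\le d}\big(2\beta-\big|1-|y_i|\big|\big)_++\mathbf 1_{N=0}\min\{\tfrac12,\Sigma^2\}.\tag{8}$$

If $\ell-\ell_0\ge1/2$, this follows from $\beta-\beta^2\le1/2$ and from $\beta=0$ on $\{N=0\}$.

Suppose instead that $\ell-\ell_0<1/2$. Masking only $O$ gives $e^2/t^2\ge(1-o(1))\sum_{i\in O}y_i^2$, uniformly in the input. So $\ell$ is at least the number of active spare gates plus $(1-o(1))\ell_0$. Since $\ell_0\le d$, every spare gate is off. Since $\ell<d+1/2$, we also have $|y_i|\le2d$ on $O$.

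Masking $O$ and all spare atoms removes the vector
$$t\Big(\sum_{i\in O}y_i\tilde u_i+D\sum_{k\notin O}y_k\tilde u_k\Big).$$
Using $\|\tilde u_i\|\ge1$, we get $e^2/t^2\ge\sum_{i\in O}y_i^2+\Lambda(O)$. Therefore
$$\ell-\ell_0\ge\Lambda(O)+\sum_{i\in O\triangle O_0}|1-y_i^2|.$$
For $N\ge1$ this implies (8), because $|\Lambda(O)-\Lambda(O_0)|\le2\beta$ and $|1-y_i^2|\ge|1-|y_i||$. For $N=0$ we have $O=\varnothing$, and (4) gives $\ell-\ell_0=e^2/t^2\ge\Sigma^2$. This proves (8).

*Step 4: every perturbation loses.* We take expectations in (8) term by term.

(a) The joint density of $(v_i^\top X,v_k^\top X)$ is a finite Gaussian mixture that depends smoothly on the reads. At $z\in\mathbb R^2$ it differs from the density of $(q_i^\top X,q_k^\top X)$ by at most $K\delta e^{-\|z\|}$. The latter density is even in its first variable, by (3). Hence
$$\big|\mathbb E[y_iy_k;\,|y_i|<1,|y_k|<1]\big|\le Kt^2\delta,\qquad\big|\mathbb E[y_iy_k;\,|y_i|<1,|y_k|\ge1]\big|\le K\delta.$$
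It follows that $|\mathbb E\Lambda(O_0)|\le K(t^2\delta^2+t\rho\delta)$.

(b) Each pair $(y_i,y_k)$ has density at most $Kt^2$. Also, $(1+\|x\|)^3$ times the density of $X$ is dominated by a multiple of a Gaussian density. Thus $\mathbb E[(1+\|X\|)^3H(y_i)]\le Kt\int H$ for every $H\ge0$. These facts give $\mathbb E\beta^2\le K(t^2\delta^2+t\rho^2)$.

(c) With $z=|1-|y_i||$, split $\beta$ into its two terms and use $(a-z)_+\le\min(a,a^3/z^2)$:
$$(2\beta-z)_+\le K\delta\,\mathbf 1\{z\le K\delta,\ N\ge2\}+K(1+\|X\|)^3\min(\rho,\rho^3/z^2).$$
The two facts in (b) bound its expectation by $K(t^2\delta^2+t\rho^2)$.

(d) Since $\mathbb E|v^\top X|\ge1/(4M)$ for unit $v$, we have $\mathbb E\Sigma\ge c\rho$. Also $\mathbb E\Sigma^2\le K\rho^2$. The Paley–Zygmund inequality gives $\Pr(\Sigma\ge c\rho)\ge c$. As $\Pr(N\ge1)\le Kt$, the last term of (8) has expectation at least $c\rho^2$.

It remains to estimate $\mathbb E\ell_0=d-t\sum_iF_t(v_i)$, where
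$$F_t(v)=\int_{-1}^1(1-a^2)f_v(ta)\,da.$$
As $t\to0$, $F_t\to\frac43f$ in $C^2$ on the sphere. By (3), $F_t(q_i\cos\theta+q_k\sin\theta)$ is even in $\theta$ for each $k\ne i$. So $q_i$ is a critical point of $F_t$ for every $t$. The Hessian hypothesis now gives $F_t(v_i)\le F_t(q_i)-c\|v_i-q_i\|^2$, and hence $\mathbb E\ell_0\ge J_*+ct\delta^2$.

Combining these estimates and using $t\rho\delta\le\sqrt t\,(t\delta^2+\rho^2)$,
$$0\ge J-J_*\ge(c-o(1))(t\delta^2+\rho^2).$$
Eventually $\delta=\rho=0$. There are then no spare atoms, and $u_i=v_i=q_i$. This proves Proposition 1. □

## B PROOF OF THE SHARP BOUND

**Proof idea.** For $b\le b_*$, Hölder's inequality handles reads without a dominant coordinate, and shrinking a dominant coordinate increases $\Phi_b$. Interpolation carries the result from $b_*$ to all larger $b$. For $b<b_*$ and large $d$, a maximizer must have small entries, and equalizing small entries increases $\Phi_b$.

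**The critical value.** The derivative of $\log(P/G)$ has the sign of $e^b-1-2b$, which is first negative and then positive on $(0,\infty)$. The ratio $P/G$ starts at $1$ and tends to infinity. So $b_*$ is unique, and $P>G$ exactly when $b>b_*$. Since $(P/G)^2<0.999$ at $2.30$ and $(P/G)^2>1.001$ at $2.32$,
$$2.30<b_*<2.32,\qquad0.431<\tau:=\sigma_*^2<0.435.$$

**Lemma 1** (Integral comparison)**.** *For $\sigma\ge\sigma_*$ and $p\ge2$,*
$$\Theta(p):=\frac{\int_0^\infty|\cos x|^pe^{-p\sigma^2x^2/2}\,dx}{\int_0^\infty e^{-p(1+\sigma^2)x^2/2}\,dx}\le1,$$
*with equality only at $\sigma=\sigma_*$, $p=2$.*

*Proof.* Let $\chi(x)=|\cos x|e^{-\tau x^2/2}$ and $\omega(x)=e^{-(1+\tau)x^2/2}$. Direct integration gives $\Theta(2)=P(b)/G(b)$, so $\int_0^\infty\chi^2=\int_0^\infty\omega^2$. On $[0,\pi/2]$ we have $\cos^2x\le e^{-x^2-x^4/6}$, and in particular $\chi\le\omega$. Thus
$$d\nu=(\omega^2-\chi^2\mathbf 1_{[0,\pi/2]})\,dx$$
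is a positive measure on $[0,\infty)$, with mass $|\nu|=\int_{\pi/2}^\infty\chi^2$. We need two estimates.

First, $\int x^2\,d\nu<2|\nu|$. Indeed, $1-e^{-z}\ge ze^{-z/2}$ shows that $\nu$ has density at least $\frac16x^4e^{-(7/6+\tau)x^2}$ on $[0,\sqrt2]$. On this interval the weight $(2-x^2)x^4$ has mass $16\sqrt2/35$ and gives $x^2$ the mean $10/9$. By Jensen's inequality,
$$\int_0^{\sqrt2}(2-x^2)\,d\nu\ge\frac{8\sqrt2}{105}\,e^{-\frac{10}9(\frac76+\tau)}>0.018.$$
On the other side, inserting the factor $x/\sqrt2\ge1$ gives
$$\int_{\sqrt2}^\infty(x^2-2)\,d\nu\le\int_{\sqrt2}^\infty\frac x{\sqrt2}(x^2-2)\,\omega^2\,dx=\frac{e^{-2(1+\tau)}}{2\sqrt2\,(1+\tau)^2}<0.010.$$

Second, $\chi(x)\le e^{-(1+\tau)}$ for $x\ge\pi/2$. This says that $\log|\cos x|-\frac\tau2(x^2-2)\le-1$, which is clear for $x\ge\pi$. On $(\pi/2,\pi]$ the left side is concave. At $3\pi/4$ its value is below $-1.11$ and its slope has magnitude below $0.025$, so its tangent there stays below $-1$ on the interval.

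Now put $a=p(\sigma^2-\tau)/2$ and $\kappa=(p-2)(1+\tau)/2+a$. Then
$$\int_0^\infty\omega^pe^{-ax^2}dx-\int_0^{\pi/2}\chi^pe^{-ax^2}dx\ \ge\ \int e^{-\kappa x^2}d\nu\ \ge\ |\nu|e^{-2\kappa}\ \ge\ \int_{\pi/2}^\infty\chi^pe^{-ax^2}dx.$$
The first inequality uses $\chi\le\omega$ on $[0,\pi/2]$. The second uses Jensen's inequality and the first estimate, and it is strict unless $\kappa=0$. The third uses the second estimate. Rearranging proves the lemma. □

**Lemma 2** (Dominant coordinate)**.** *Let $0<b\le b_*$, and let $T$ be a bounded symmetric random variable with $\mathbb ET^2=1$. Then $\mathbb E\exp\big(-\frac b2(\cos\theta+T\sin\theta)^2\big)$ is strictly increasing in $\theta\in[0,\pi/4]$.*

*Proof.* Fix $0<\theta<\pi/4$. Put $A=b\cos^2\theta$ and $\beta=b\sin\theta\cos\theta$, so that $\beta^2=A(b-A)$ and $2A>b$. Let
$$h(z)=\cosh(\beta z)\,e^{-\beta^2z^2/(2A)},\qquad h_0=\min\{1,h(1)\}.$$
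The expectation equals $e^{-A/2}\,\mathbb Eh(T)$. Its derivative in $\theta$ is
$$e^{-A/2}\,\mathbb E\big[h(T)\{\beta(1-T^2)+(2A-b)T\tanh(\beta T)\}\big].$$
Since $\mathbb E(1-T^2)=0$, it suffices to prove that, for $z\ge0$,
$$\beta(1-z^2)(h(z)-h_0)+(2A-b)\,h(z)\,z\tanh(\beta z)\ge0,\tag{9}$$
with strict inequality for $z>0$.

The function $\log h$ is concave in $z^2$, and $h(0)=1$. So $h\ge h_0$ on $[0,1]$. If $h(1)\le1$, then also $h\le h_0$ on $[1,\infty)$. The first term of (9) can thus be negative only when $z>1$, $h(z)>1$ and $h(1)>1$. In that case put $u=\beta z$. As $1-1/h\le\log h$, it suffices to show
$$u\coth u\,\log h(z)<2A-b.\tag{10}$$

From $u\le\sinh u\le ue^{u^2/6}$ we get $1+\frac23u^2\le u^2\coth^2u\le1+u^2$. Set $y=\sqrt{1+2u^2/3}-1$ and $m=A-1$. Integrating the resulting upper bound on $\tanh$ gives $\log\cosh u\le\frac32y$. Therefore
$$\log h(z)\le\frac3{4A}\,y(2m-y),\qquad u\coth u\le\sqrt{3/2}\,(1+y).\tag{11}$$

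Apply the first bound at $z=1$. Since $h(1)>1$, it forces $m>0$ and $1+\frac23A(b-A)<(2A-1)^2$, that is, $b<7m+1$. Together with $A<b<2.32$, this gives
$$0<m<1.32,\qquad2A-b>\max\{1-5m,\ 2m-0.32\}.$$

For every $y\ge0$ we have $(1+y)y(2m-y)\le m^2+\frac{32}{27}m^3\le\frac{32}{27}m^2A$. By (11), the left side of (10) is therefore below $1.09m^2$. For $m\le0.18$, this is less than $1-5m$. For $0.18\le m\le1.32$, it is less than $2m-0.32$, by convexity and a check of the two endpoints. This proves (10). □

*Proof of Theorem 2.* There are four steps.

*Step 1: the bound for $b\le b_*$.* If $\|v\|_\infty>1/\sqrt2$, Lemma 2 strictly increases $\Phi_b$ by lowering the largest magnitude to $1/\sqrt2$ and rescaling the other entries. For a coordinate vector, take $T$ to be another sign. So assume $\|v\|_\infty\le1/\sqrt2$. Fourier inversion gives
$$f(v)=\frac1\pi\int_0^\infty\prod_j\Big(\cos(v_jx)\,e^{-\sigma^2v_j^2x^2/2}\Big)dx.$$
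Hölder's inequality with exponents $v_j^{-2}$, followed by Lemma 1, yields
$$\Phi_b(v)\le G(b)\prod_{v_j\ne0}\Theta(v_j^{-2})^{v_j^2}\le G(b).\tag{12}$$
At $b=b_*$, equality requires every nonzero $v_j^2$ to equal $1/2$. These paired reads do attain $P(b_*)=G(b_*)$.

*Step 2: the bound for $b>b_*$.* Choose constants so that
$$H(z)=a_0+a_1z+a_2e^{-b_*z/2}-e^{-bz/2}$$
satisfies $H(0)=H(2)=H'(2)=0$. Solving gives
$$a_2=\frac{1-(1+b)e^{-b}}{1-(1+b_*)e^{-b_*}}>0.$$
So $H''$ changes sign at most once, from negative to positive. By Rolle's theorem, $H'$ vanishes at a point of $(0,2)$ as well as at $2$. Its signs are therefore $+,-,+$, and $H\ge0$ on $[0,\infty)$.

Average $H$ at $z=(v^\top S)^2$, which has mean one. For a paired read, $z\in\{0,2\}$ and the average is zero. Subtracting the two averages gives
$$\Phi_b(v)-P(b)\le a_2\big(\Phi_{b_*}(v)-P(b_*)\big).$$
Step 1 now gives the bound and its equality cases.

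*Step 3: the Hessian at a paired read.* At $(e_1+e_2)/\sqrt2$, reflection symmetries make the Hessian diagonal in the tangent directions $(e_1-e_2)/\sqrt2,e_3,\dots,e_d$. Along the first great circle,
$$\Phi_b=\tfrac12\big(e^{-b\cos^2\theta}+e^{-b\sin^2\theta}\big).$$
Along each of the others,
$$\Phi_b=\tfrac12e^{-b\sin^2\theta/2}\big(1+e^{-b\cos^2\theta}\cosh(\sqrt2\,b\sin\theta\cos\theta)\big).$$
The second derivatives at zero are $-b(1-e^{-b})$ and $-\frac b2\big(1-(1+2b)e^{-b}\big)$. Both are negative for $b>2.3$.

*Step 4: the maximizers for $b<b_*$.* Now $\Theta$ is continuous and strictly below one on $[2,\infty)$. By Step 1, for each $\varepsilon>0$, reads with $\|v\|_\infty\ge\varepsilon$ stay below $G(b)$ by a margin independent of $d$. Reads with equal magnitudes have $\Phi_b\to G(b)$, by the central limit theorem. So for large $d$, every maximizer has $\|v\|_\infty<\varepsilon$.

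Put $r_j=v_j^2$ and $\alpha_j=\sqrt{br_j}\,Z_1$. Then $\Phi_b=\mathbb E\prod_j\cos\alpha_j$. With $\operatorname{sinc}x=\sin x/x$, direct integration gives
$$\operatorname{sinc}\alpha_j\cos\alpha_k-\cos\alpha_j\operatorname{sinc}\alpha_k=(\alpha_j^2-\alpha_k^2)\int_0^1u^2\operatorname{sinc}(u\alpha_j)\operatorname{sinc}(u\alpha_k)\,du.$$
Hence $(\partial_{r_j}-\partial_{r_k})\Phi_b=-(r_j-r_k)K_{jk}$, where
$$K_{jk}=\frac{b^2}2\,\mathbb E\Big[Z_1^4\int_0^1u^2\operatorname{sinc}(u\alpha_j)\operatorname{sinc}(u\alpha_k)\,du\prod_{l\ne j,k}\cos\alpha_l\Big].$$
Along any sequence with $\max_lr_l\to0$, dominated convergence gives $K_{jk}\to\frac{b^2}6\mathbb E[Z_1^4e^{-bZ_1^2/2}]>0$. So for some $\varepsilon,\kappa>0$ independent of $d$, all $K_{jk}\ge\kappa$ on the part of the simplex where $\max_lr_l\le\varepsilon^2$.

This region is convex. Integrate along the segment from the center of the simplex to $r$, using
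$$\sum_j\Big(r_j-\frac1d\Big)\partial_{r_j}=\frac1d\sum_{j<k}(r_j-r_k)(\partial_{r_j}-\partial_{r_k}).$$
We obtain
$$\Phi_b(d^{-1/2}\mathbf 1)-\Phi_b(v)\ge\frac\kappa2\sum_j\Big(v_j^2-\frac1d\Big)^2\ge\frac\kappa{2d}\sum_j\big(|v_j|-d^{-1/2}\big)^2.$$
This identifies the maximizers and shows that their Hessians are negative definite.

Finally, $1-\prod_la_l\le\sum_l(1-a_l)$ for $a_l\in[-1,1]$. So the product of the sinc and cosine factors in $K_{jk}$ is at least $1-bZ_1^2/2$. Thus $K_{jk}\ge\frac{b^2}6(3-\frac{15}2b)$ on the whole simplex. For $b<2/5$ this is positive, and the same integration applies in every dimension. □

## C OPTIMA AND ERASURE COSTS

*Proof of Theorem 1.* We check the hypotheses of Proposition 1(ii) using Theorem 2. In either phase the maximizers are nondegenerate. They are also related by signed permutations, which preserve the law of $X$.

In case (i), two paired reads that share exactly one coordinate are not orthogonal. The extremal bases are therefore the pair bases, which exist for even $d$. The reflection $I-2q_iq_i^\top$ is a signed permutation, which proves (3).

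In case (ii), the extremal bases are the Hadamard bases. For $i\ne k$, change coordinate signs so that $q_k=d^{-1/2}\mathbf 1$. Then $q_i$ has equally many positive and negative entries. A permutation exchanging these two sets fixes $q_k$ and negates $q_i$, which proves (3). Parts (i) and (ii) follow.

At either kind of optimum, $W'=\sum_i(1-w_i)q_iq_i^\top$, so
$$\|W'_j\|^2=\sum_i(1-w_i)^2(q_i)_j^2.$$
The right side is constant on each block.

We now use the odd-part bound of Anonymous (2026, Lemma 1):
$$\mathbb E\big(\phi_k(a^\top X)-\phi_k(a'^\top X)\big)^2\ge\frac{1+\sigma^2}4\|a-a'\|^2.\tag{13}$$
It holds because $X$ is symmetric and, by (1), the odd part of the difference is $\frac12(a-a')^\top X$.

If $R_j\le\epsilon$, then (13) with $a'=0$ gives $\|W'_j\|\le2\sqrt{\epsilon/(1+\sigma^2)}$. Each of the other $n-1$ rows in the block has the same norm. By (13) with $a'=e_k$, each contributes at least $\frac{1+\sigma^2}4(1-\|W'_k\|)_+^2$ to $C_j$. This is the bound in (iii). If $\epsilon=0$, all these rows vanish. □

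*Proof of Corollary 1.* Here $f(v)$ is a positive multiple of $d^{-1}\sum_je^{-bdv_j^2/2}$. This expression is strictly convex in $(v_j^2)_j$, so its maximizers are the vectors $\pm e_j$. Its spherical Hessian there is $-b(1-e^{-bd/2})$ times the identity. Invariance under signed permutations gives the remaining hypotheses of Proposition 1(ii). Deleting the atom $e_je_j^\top$ erases behavior $j$ and changes no other. □

*Proof of Theorem 3.* If the distance claim failed, there would be counterexamples with $\xi\to0$ and $\lambda\to\infty$. This contradicts Proposition 1(i).

An edit with $\|w\|_\infty\le B$ differs from the corresponding edit of the nearby basis by at most $B\eta$ in operator norm. So $\|W'_k\|\le\|W'_j\|+2B\eta$ within a block, and (13) gives the collateral bound as before.

For a nonlinear link, put $\alpha=1-\xi$ and write $J^\phi_\lambda$ for its objective. Every decomposition satisfies $J_{\alpha^2\lambda}\le J^\phi_\lambda\le J_\lambda$. If it achieves a fraction $1-\xi$ of the optimal saving for $J^\phi_\lambda$, then Proposition 1(i) gives
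$$d-J_{\alpha^2\lambda}\ge(1-\xi)(d-\inf J_\lambda)=\big((1-\xi)^2+o(1)\big)(d-\inf J_{\alpha^2\lambda}).$$
The result for the identity link applies after decreasing $\xi$ and increasing $\lambda_0$. □
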